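# Coordinated Beamforming for the MISO Interference Channel: Approximation Thresholds and a Cutting Plane Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $K$ base stations, each with $L$ antennas, that serve $K$ single-antenna users on one carrier, with known channels and with interference treated as noise. Liu, Dai and Luo proved that maximizing the harmonic mean or the geometric mean of the rates is NP-hard when $L\ge2$. We determine how well these problems can be approximated in the worst case. Let $\Lambda$ bound the ratio of interference plus noise to noise at every receiver. For every fixed $L\ge2$ and every sufficiently large fixed $\Lambda$, the best polynomial time approximation ratio for the harmonic mean is
$$\exp\Big(\Theta\big(\sqrt{\ln\min\{L,\Lambda\}\cdot\ln\Lambda}\,\big)\Big),$$
unless P = NP. For $L\le\Lambda$ the upper bound comes from a cutting plane algorithm whose guarantee does not depend on $K$. When $\Lambda$ may grow with $K$, the harmonic mean is NP-hard to approximate within $K^{1-\epsilon}$ already for $L=2$, which matches the exponent achieved by max-min beamforming. For the geometric mean (proportional fairness), the threshold for fixed $L\ge2$ and large fixed $\Lambda$ is $\Lambda^{\Theta(1)}$.

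**Index Terms**

MISO interference channel, coordinated beamforming, hardness of approximation, approximation algorithm, harmonic mean, proportional fairness.

## I. INTRODUCTION

Neighboring base stations can protect their cell edge users by choosing their beamformers jointly. This is commonly modeled as utility maximization in a multiple-input single-output (MISO) interference channel. The harmonic mean and proportional fairness utilities are attractive because they reward throughput without letting any user be switched off. With one antenna per base station, both lead to convex problems [2]. With two or more antennas, both are NP-hard by the main results of Liu, Dai and Luo [1, Theorems 3.1 and 3.2].

Those theorems concern exact optimization, and leave open whether an efficient algorithm can come close to the optimum. In this paper we answer that question in terms of the number of users $K$, the number of antennas $L\ge2$, and the interference level $\Lambda$ defined in (2) below.

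For the harmonic mean, we give an algorithm whose ratio is $\exp(O(\sqrt{\ln\Lambda}))$ for fixed $L$, however many users there are. For every fixed $L$ and every large fixed $\Lambda$, we prove upper and lower bounds that agree up to an absolute constant in the exponent (Theorem 3.1). If $\Lambda$ is unrestricted, we show that the ratio $K^{1-\epsilon}$ is NP-hard to achieve (Theorem 3.2). Proportional fairness behaves differently: even with two antennas, a fixed power of $\Lambda$ must be lost unless P = NP (Theorem 3.3).

### A. Related Work

The closest earlier work is [1]. Its reductions use channel gains that are exponential in the number of clauses, and no multiplicative gap is derived from them. The min-rate utility can be maximized in polynomial time [1], [3]. Further NP-hardness results cover multi-antenna receivers [4] and outage constraints [5]; see the surveys [6], [7]. The usual algorithms either converge to a stationary point [1], [8] or find a global optimum without a polynomial time bound [9]. We are not aware of an earlier inapproximability factor for the two utilities in this model, or of a polynomial time guarantee better than the two elementary ones in Section II.

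Our harmonic mean reductions pass through the minimum satisfying assignment problem for monotone circuits. Its relation to label cover is well known [10], [11], and [12] gives algorithms and further history. Theorem 3.2 needs a circuit lemma with a nearly linear gap and small depth. We prove that lemma in full as a tool and claim no priority for it. Its proof combines:

- the analysis of Parvaresh–Vardy codes by Guruswami, Umans and Vadhan [13];
- Umans' use of pseudorandom objects to create gaps [14];
- Marx's conjunction over a family of hash functions [15];
- circuit self-composition [10].

Our algorithm runs the ellipsoid method [19] in the "round or cut" manner of [20].

*Notation:* Boldface letters are column vectors, $\mathbf h^\dagger$ is the Hermitian transpose, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_i$ is the $i$-th unit vector. Rates are measured in nats.

## II. PROBLEM FORMULATION

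Let $\mathbf h_{jk}\in\mathbb C^L$ be the channel from transmitter $j$ to receiver $k$, with $\mathbf h_{kk}\ne\mathbf 0$. Let $P_k>0$ be the power budgets and $\sigma_k^2>0$ the noise powers. For beamformers $\mathbf v=(\mathbf v_1,\dots,\mathbf v_K)$, put
$$S_k=|\mathbf h_{kk}^\dagger\mathbf v_k|^2,\qquad I_k=\sigma_k^2+\sum_{j\ne k}|\mathbf h_{jk}^\dagger\mathbf v_j|^2,\qquad \mathrm{SINR}_k=\frac{S_k}{I_k},$$
and $r_k=\ln(1+\mathrm{SINR}_k)$. The coordinated beamforming problem is
$$\max\ H(r_1,\dots,r_K)\quad\text{s.t.}\quad\|\mathbf v_k\|^2\le P_k,\ \ 1\le k\le K. \tag{1}$$
We keep the names used in [1]:

- Proportional fairness utility: $H_2=(\prod_k r_k)^{1/K}$.
- Harmonic mean utility: $H_3=K/F$, where $F=\sum_k 1/r_k$.
- Min-rate utility: $H_4=\min_k r_k$.

We write $F^*$ for the minimum of $F$. An instance has *interference level* at most $\Lambda$ if
$$1+\sum_{j\ne k}\frac{P_j\|\mathbf h_{jk}\|^2}{\sigma_k^2}\le\Lambda,\qquad 1\le k\le K. \tag{2}$$
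Multiplying $\mathbf h_{jk}$ by $\sqrt{P_j}/\sigma_k$ gives an equivalent instance with $P_k=\sigma_k=1$. Algorithms receive the instance in this normalized form, with rational real and imaginary parts. We put $g_k=\|\mathbf h_{kk}\|^2$ for the normalized channels.

A *$\rho$-approximation* returns feasible beamformers whose utility is at least $1/\rho$ times the optimum. Two ratios are immediate, up to an arbitrarily small numerical tolerance.

1. Full-power matched beamformers give $r_k\ge\ln(1+g_k/\Lambda)\ge\ln(1+g_k)/\Lambda$. They are therefore a $\Lambda$-approximation for $H_2$ and $H_3$.
2. Since $H_4\le H_3\le KH_4$, the max-min beamformers of [1, Theorem 3.3] are a $K$-approximation for $H_3$.

We often use $\ln(1+x)\le x$ for $x\ge0$, and $\ln(1+x)\ge x/2$ for $0\le x\le1$.

## III. COMPLEXITY ANALYSIS

### A. Hardness of Approximation: Background

A problem is *NP-hard to approximate within $\rho$* if a polynomial time $\rho$-approximation for it would imply P = NP. The utility of given beamformers can be evaluated within a factor of two in polynomial time. It therefore suffices to give a reduction whose two cases have optimal values separated by a factor greater than $2\rho$. We use two published gap theorems.

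**Fact 1 (Label cover [16], [17]).** *There is an absolute constant $\kappa\in(0,1]$ such that the following problem is NP-hard for every fixed power $R\ge15$ of $15$. The input is an $R$-regular bipartite graph, at most $R$ labels for each vertex, and a nonempty list of at most $R$ allowed label pairs for each edge. One must decide whether some labeling satisfies all edges, or every labeling satisfies at most a fraction $R^{-\kappa}$ of them.*

This is the $r$-fold repetition of the clause–variable game for 3SAT-5, with $R=15^r$. That game has degrees $3^r$ and $5^r$. To make it regular without changing its value, replace each vertex by as many copies as its degree, and join all copies of adjacent vertices.

**Fact 2 (Vertex cover [18]).** *There is an absolute constant $\delta>0$ such that the following problem is NP-hard. The input is a graph $(\mathcal V,\mathcal E)$ of maximum degree three and a number $t$. One must decide whether the minimum vertex cover size $\tau$ satisfies $\tau\le t$ or $\tau\ge t+\delta(|\mathcal V|+|\mathcal E|)$.*

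### B. Maximization of the Harmonic Mean Utility

Put
$$T=\sqrt{\ln\min\{L,\Lambda\}\cdot\ln\Lambda}.$$

**Theorem 3.1 (Harmonic Mean Utility, Bounded Interference).** *There are absolute constants $c,C,\Lambda_0>0$ with the following property. Fix $L\ge2$ and $\Lambda\ge\Lambda_0$, and consider problem (1) with utility $H_3$, with $L$ antennas and interference level at most $\Lambda$. This problem has a polynomial time $e^{CT}$-approximation, and it is NP-hard to approximate within $e^{cT}$.*

**Theorem 3.2 (Harmonic Mean Utility, Growing Interference).** *For every fixed $L\ge2$ and $\epsilon>0$, problem (1) with utility $H_3$ is NP-hard to approximate within $K^{1-\epsilon}$. This holds even when $\ln\Lambda=O(\ln^3K)$, where the implied constant depends on $\epsilon$.*

The algorithm is given in Section IV. Both lower bounds rest on simulating a circuit by an interference channel.

**Definition 3.1.** A *monotone circuit* $\mathcal C$ is a directed acyclic graph whose nodes are Boolean inputs and AND or OR gates. Each gate acts on a nonempty set of children. The gates without parents are the *outputs*. The *depth* is the largest number of gates on a path. A set of inputs *satisfies* $\mathcal C$ if setting exactly those inputs to true makes every output true. The least size of such a set is $\mu(\mathcal C)$.

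**Lemma 3.1.** *Let $L\ge2$, let $q\ge1$ be an integer, and let $G\ge L^2$ be a power of $4$. Let $\mathcal C$ have at most $s$ nodes and depth at most $d$, and write $\mu=\mu(\mathcal C)$. Suppose that*

- *every OR gate has at most $L$ children;*
- *every node has at most $G$ parents;*
- *every gate has at most $G$ inputs below it;*
- *$s\le G\mu$.*

*Then, in time polynomial in $s,d,q,L$ and $\ln G$, one can construct an instance of (1) with $L$ antennas, $K=4dqs$ users and interference level at most $2G^{4dq}$, such that*
$$G^{1-1/q}\mu\le F^*\le32\,dq\,G\mu. \tag{3}$$

In the construction, a loud gate forces its children to be loud, except that an OR gate can steer its beam toward just one child. A gate can also lower its power at the price of a poor rate. A long chain of users attached to each input makes this unprofitable.

*Proof:* Put $D=4dq$ and $A=G^D$. Each gate is one user. Each input $x$ is a chain of users $(x,1),\dots,(x,D)$, and the receiver of node $x$ means that of $(x,1)$. Add isolated users until $K=sD$. The nonzero channels are as follows.

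| Transmitter | Direct channel | Cross channels |
|---|---|---|
| OR gate with $f$ children | $\mathbf e_1+\dots+\mathbf e_f$ | $G^{-1/2}\mathbf e_i$ to its $i$-th child |
| AND gate | $\mathbf e_1$ | $G^{-1/2}\mathbf e_1$ to each child |
| $(x,i)$ with $i<D$ | $\mathbf e_1$ | $\mathbf e_1$ to $(x,i+1)$ |
| $(x,D)$, or an isolated user | $\mathbf e_1$ | none |

The noise power is $A$ at the outputs and $1$ elsewhere. The power budget is $1$ for the users $(x,D)$ and $A$ for all others. The interference level is at most $1+A\le2A$.

*Upper bound.* Take a satisfying set of size $\mu$, and call a node active if it is true under this set. Choose the beamformers as follows.

- An active AND gate uses $\sqrt A\,\mathbf e_1$.
- An active OR gate uses $\sqrt A\,\mathbf e_i$, where its $i$-th child is active.
- For an active input $x$, user $(x,i)$ uses $G^{(D-i)/2}\mathbf e_1$.
- All other users use $\mathbf e_1$.

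No active gate interferes with an inactive node. Hence the receiver of an inactive node has $I\le2$, while that of an active node has $I\le2A$. It follows that the $D\mu$ users in active chains have SINR at least $1/(2G)$, and all other users have SINR at least $1/2$. Therefore
$$F^*\le4sD+4GD\mu\le8DG\mu.$$

*Lower bound.* Take any feasible $\mathbf v$ with positive rates. Call a gate *weak* if its SINR is less than $G^{-2}$. Select all outputs, and continue downward from each selected gate that is not weak. At an AND gate, select all children. At an OR gate $k$, select a child $i$ that maximizes $|\mathbf e_i^\dagger\mathbf v_k|$.

Let $X$ consist of the selected inputs and all inputs below weak gates. Every weak gate is true under $X$. By induction from the inputs upward, so is every selected node. Thus $X$ satisfies $\mathcal C$. If there are $n_1$ selected inputs and $n_2$ weak gates, then
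$$n_1+Gn_2\ge\mu. \tag{4}$$

When a non-weak gate $k$ selects a child $k'$, we have
$$I_{k'}\ge\frac{S_k}{L^2G}\ge\frac{I_k}{G^4}.$$
Outputs have $I=A$, so every selected input $x$ has $I_{(x,1)}\ge G^{D-4d}$. Along its chain, $I_{(x,i+1)}\ge S_{(x,i)}$, and the last power budget gives
$$1\ge S_{(x,D)}\ge G^{D-4d}\prod_{i=1}^D\mathrm{SINR}_{(x,i)}.$$
Some user in this chain therefore has $1/r\ge1/\mathrm{SINR}\ge G^{1-4d/D}=G^{1-1/q}$. Each weak gate has $1/r>G^2$. By (4),
$$F\ge G^{1-1/q}n_1+G^2n_2\ge G^{1-1/q}\mu.\qquad\blacksquare$$

*Proof of the lower bound in Theorem 3.1:* Take an instance from Fact 1 with $n$ vertices. The value of $R$ is chosen at the end of the proof. Put $L'=\min\{L,R\}$. We use $L'$ antennas and set the remaining channel entries to zero.

Create an input $x_{u,a}$ for each vertex $u$ and label $a$. For each edge $uw$, create the output
$$\bigvee_{(a,b)\text{ allowed on }uw}(x_{u,a}\wedge x_{w,b}),$$
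where the disjunction is a balanced tree of OR gates with at most $L'$ children each. This circuit has at most $s=2nR^2$ nodes and depth at most
$$d=1+\lceil\log_{L'}R\rceil\le3\ln R/\ln L'.$$
Every node has at most $R^2$ parents, and every gate has at most $2R$ inputs below it. Also $\mu\ge n$, because every vertex needs a label. Thus Lemma 3.1 applies with the power of four $G\in[2R^2,8R^2)$. We take $q=\lceil16/\kappa\rceil$.

If some labeling satisfies all edges, then $\mu=n$. In general, write $\mu=\beta n$ and view a minimum satisfying set as a list of labels at each vertex. Fewer than $n/4$ vertices have lists longer than $4\beta$. By regularity, they meet fewer than half of the edges. Choosing a random label from each list therefore satisfies, in expectation, a fraction at least $1/(32\beta^2)$ of the edges. In the second case of Fact 1 this forces $\beta\ge R^{\kappa/2}/6$.

By (3), the values of $F^*$ in the two cases are separated by a factor at least
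$$\frac{R^{\kappa/2}}{192\,dq\,G^{1/q}}>2R^{\kappa/4}.$$
The inequality holds once $R$ exceeds an absolute constant, since $G^{1/q}\le2R^{\kappa/8}$ and $d=O(\ln R)$.

The logarithm of the interference level is at most $C_1\ln^2R/\ln L'$, with $C_1=37q$. Choose $R$ to be the largest power of $15$ with $\ln R\le T/C_1$.

- If $L'=L$, the logarithm is at most $T^2/\ln L\le\ln\Lambda$.
- If $L'=R$, it is at most $T\le\ln\Lambda$.

Finally, $T\ge\sqrt{\ln2\cdot\ln\Lambda_0}$. For large $\Lambda_0$, the number $R$ is therefore large enough and satisfies $\ln R\ge T/(2C_1)$. The claim follows with $c=\kappa/(8C_1)$. ∎

For Theorem 3.2 we need circuits with a much larger gap. The next lemma is proved in Appendix A.

**Lemma 3.2.** *Fix an integer $\nu\ge3$. From a 3-SAT formula with $n$ variables one can compute, in polynomial time, an integer $s\ge n$ and a monotone circuit $\mathcal C$ with the following properties. It has at most $s$ nodes, at most two children per gate, and depth $O(\ln^2s)$. If the formula is satisfiable, then $\mu(\mathcal C)\le s^{2/\nu}$. Otherwise $\mu(\mathcal C)\ge s^{1-2/\nu}$.*

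*Proof of Theorem 3.2:* It suffices to treat $L=2$ and $\epsilon<1$. Fix $\nu>7/\epsilon$. Apply Lemma 3.1 to the circuit of Lemma 3.2, with $q=\nu$ and the power of four $G\in[s,4s)$. For large $s$ we have $s\le K\le s^{1+1/\nu}$. By (3), the gap is at least
$$\frac{s^{1-4/\nu}}{32\,d\nu\,(4s)^{1/\nu}}\ge s^{1-6/\nu}\ge K^{1-7/\nu}>2K^{1-\epsilon}.$$
Moreover, $\ln\Lambda=O(d\ln G)=O(\ln^3K)$. ∎

We add two remarks. First, the normalized channel entries in Lemma 3.1 are zero or powers of two between $1$ and $\sqrt A$. Theorem 3.1 thus gives NP-hardness in the strong sense, with real channels and positive noise at every receiver.

Second, Theorem 3.2 needs a superpolynomial interference level unless P = NP. Indeed, for fixed $L$ and $\ln\Lambda=o(\ln^2K)$, Theorem 4.1 below achieves the ratio $K^{o(1)}$.

### C. Maximization of the Proportional Fairness Utility

**Theorem 3.3 (Proportional Fairness Utility).** *There are absolute constants $c',\Lambda_0'>0$ such that, for every fixed $L\ge2$ and $\Lambda\ge\Lambda_0'$, problem (1) with utility $H_2$ and interference level at most $\Lambda$ is NP-hard to approximate within $\Lambda^{c'}$. If $\Lambda$ is unrestricted, it is NP-hard to approximate within $2^{K^a}$ for every fixed $a>0$.*

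*Proof:* Take a graph from Fact 2, and let $W\ge4$ be a power of four. Create one user for each vertex and each edge, with unit budgets and unit noise. A vertex has direct channel $\mathbf e_1$ and causes no interference. An edge has direct channel $\mathbf e_1+\mathbf e_2$, and cross channels $\sqrt W\mathbf e_1$ and $\sqrt W\mathbf e_2$ to its two endpoints. The interference level is at most $4W$. We claim that
$$\tfrac18W^{-\tau/K}\le\max H_2\le4W^{-\tau/K}. \tag{5}$$

For the lower bound, fix a minimum cover. Each vertex uses $\mathbf e_1$. Each edge uses the vector $\mathbf e_1$ or $\mathbf e_2$ that belongs to an endpoint in the cover. Vertices in the cover have rate at least $1/(8W)$, and all other users have rate at least $1/2$.

For the upper bound, assume that all rates are positive. For a vertex $u$ and an edge $e$, define the nonnegative numbers
$$y_u=\log_WI_u,\qquad y_e=-\log_W\max_{i=1,2}|\mathbf e_i^\dagger\mathbf v_e|^2.$$
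Then $r_k\le4W^{-y_k}$ for every user $k$. Each edge $e$ has an endpoint $u$ with $y_u+y_e\ge1$. Hence, for $0<\theta<1$, the vertices with $y_u\ge\theta$ cover all edges except possibly those with $y_e>1-\theta$. It follows that
$$|\{u:y_u\ge\theta\}|+|\{e:y_e>1-\theta\}|\ge\tau.$$
Integrating over $\theta$ gives $\sum_ky_k\ge\tau$, which proves (5).

Fact 2 now yields the gap $W^\delta/32$. For the first assertion, choose $W\in(\Lambda/16,\Lambda/4]$ and $c'=\delta/2$. For the second, choose $W=4^{K^{\lceil a\rceil+1}}$, which has polynomially many bits. ∎

Table I collects the results.

**TABLE I. Best polynomial time ratio for fixed $L\ge2$, unless P = NP**

| Utility | $\Lambda$ fixed and large | $\Lambda$ unrestricted |
|---|---|---|
| Harmonic mean | $e^{\Theta(T)}$ | between $K^{1-\epsilon}$ and $(1+\epsilon)K$ |
| Proportional fairness | $\Lambda^{\Theta(1)}$ | worse than $2^{K^a}$ for every $a$ |

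## IV. A CUTTING PLANE ALGORITHM

Throughout this section the instance is normalized and has interference level at most $\Lambda$, where $\Lambda\ge2$ is rational. Both $L$ and $\Lambda$ may be part of the input. Every feasible $\mathbf v$ satisfies $1\le I_k\le\Lambda$.

**Theorem 4.1.** *For every integer $m\ge1$, one can compute feasible beamformers with*
$$F\le33\rho_mF^*,\qquad \rho_m=(16L)^{2m+2}\Lambda^{1/(2m)},$$
*in deterministic time polynomial in $m$ and the input length. In particular, problem (1) with utility $H_3$ has a polynomial time approximation with ratio*
$$33\,(16L)^4\exp\Big(2\sqrt{\ln(16L)\ln\Lambda}\Big). \tag{6}$$

The ratio (6) follows by taking the least $m$ with $(16L)^{4m^2}\ge\Lambda$. It equals $e^{O(T)}$ when $2\le L\le\Lambda$. When $L>\Lambda$, matched beamforming has ratio $\Lambda=e^T$. Thus Theorem 4.1 completes the proof of Theorem 3.1.

The idea is to use the $m$-th roots of the received amplitudes as variables. In these variables, the amplitudes available to one transmitter can be described by linear inequalities, with a loss of $L^{O(m)}$. The sum of the inverse SINRs can be replaced by a convex function, with a loss of $O(\Lambda^{1/(2m)})$. The choice of $m$ balances the two losses.

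### A. The Relaxation

Choose rational $\gamma_k$ with $\|\mathbf h_{kk}\|\le\gamma_k\le2\|\mathbf h_{kk}\|$, and put $\mathbf u_k=\mathbf h_{kk}/\gamma_k$. Choose a power of two $y_0$ with
$$16\Lambda^{1/(2m)}\le1/y_0\le32\Lambda^{1/(2m)}.$$
The variables $\mathbf x=(x_{jk})_{j\ne k}$ and $\mathbf y=(y_k)$ range over the box
$$\mathcal B=\{0\le x_{jk}\le\Lambda+1,\ \ y_0\le y_k\le1\}.$$
Define
$$\Psi(\mathbf x,\mathbf y)=\sum_{k=1}^K\frac{1+\sum_{j\ne k}x_{jk}^{2m}}{\gamma_k^2\,y_k^{2m-1}}.$$
This function is convex on $\mathcal B$, because $y^{1-2m}$ is convex and $x^{2m}/y^{2m-1}$ is the perspective of $x^{2m}$.

For each transmitter $j$, consider the following linear program in the $2L$ real coordinates of $\mathbf w\in\mathbb C^L$:
$$\begin{aligned}b_j(\mathbf x)=\max\quad&\mathrm{Re}\,\mathbf u_j^\dagger\mathbf w\\ \text{s.t.}\quad&|\mathrm{Re}\,w_i|\le1,\quad|\mathrm{Im}\,w_i|\le1,&&1\le i\le L,\\&|\mathrm{Re}\,\mathbf h_{jk}^\dagger\mathbf w|\le x_{jk}^m,\quad|\mathrm{Im}\,\mathbf h_{jk}^\dagger\mathbf w|\le x_{jk}^m,&&k\ne j.\end{aligned} \tag{7}$$
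Call a point of $\mathcal B$ *realizable* if $y_j^m\le b_j(\mathbf x)$ for every $j$.

**Lemma 4.1.** *There is a box $\mathcal Z\subseteq\mathcal B$, with all sides of length at least $y_0/K$, on which every point is realizable and $\Psi\le4\cdot16^mF^*$.*

*Proof:* Let $\mathbf v^*$ minimize $F$, with phases chosen so that $\mathbf u_k^\dagger\mathbf v_k^*\ge0$. The beamformers
$$\mathbf v_k'=\tfrac12\big(\mathbf v_k^*+\mathbf u_k/\sqrt\Lambda\big)$$
are feasible. Since $\|\mathbf u_k\|\ge1/2$,
$$\max\Big\{\tfrac12\mathbf u_k^\dagger\mathbf v_k^*,\ \frac1{8\sqrt\Lambda}\Big\}\le\mathbf u_k^\dagger\mathbf v_k'\le1.$$
Also $|\mathbf h_{jk}^\dagger\mathbf v_j'|^2\le\frac12(|\mathbf h_{jk}^\dagger\mathbf v_j^*|^2+\|\mathbf h_{jk}\|^2/\Lambda)$, so (2) gives $I_k(\mathbf v')\le2I_k(\mathbf v^*)$. Thus $\mathrm{SINR}_k(\mathbf v')\ge\mathrm{SINR}_k(\mathbf v^*)/8$.

Put $x_{jk}'=|\mathbf h_{jk}^\dagger\mathbf v_j'|^{1/m}$ and $y_k'=(\mathbf u_k^\dagger\mathbf v_k')^{1/m}$. Then $x'_{jk}\le\Lambda$ and $2y_0\le y_k'\le1$. Moreover,
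$$\Psi(\mathbf x',\mathbf y')=\sum_k\frac{y_k'}{\mathrm{SINR}_k(\mathbf v')}\le8F^*.$$

Define $\mathcal Z$ by $x_{jk}'\le x_{jk}\le x_{jk}'+1/K$ and $y_k'/2\le y_k\le y_k'$. All its points are realizable, since $\mathbf v_j'$ is feasible in (7). On $\mathcal Z$, the inequality $(x'+1/K)^{2m}\le2^{2m-1}(x'^{2m}+K^{-2m})$ shows that each numerator of $\Psi$ grows by a factor at most $2^{2m}$. Each denominator shrinks by a factor at most $2^{2m-1}$. ∎

The realizable set need not be convex. The next lemma separates it approximately, using the sparsity of a basic dual solution.

**Lemma 4.2.** *Given $j$ and a rational point $(\mathbf x,\mathbf y)\in\mathcal B$, one can compute in polynomial time either*

1. *a linear inequality that holds at every realizable point and fails at $(\mathbf x,\mathbf y)$; or*
2. *a feasible vector $\mathbf w_j$ of (7) with $\mathrm{Re}\,\mathbf u_j^\dagger\mathbf w_j\ge(y_j/(4L))^m$.*

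*Proof:* Each one-sided constraint of (7) has the form $\ell(\mathbf w)\le\beta(\mathbf x)^m$. Here $\ell$ is a real linear form independent of $\mathbf x$, and $\beta(\mathbf x)$ is either $1$ or a coordinate $x_{jk}$. The program is feasible and bounded, and it has $2L$ variables. Compute an optimal $\mathbf w_j$ and a basic optimal dual solution. This gives $2L$ constraints and multipliers $\lambda_i\ge0$ with
$$\mathrm{Re}\,\mathbf u_j^\dagger\mathbf w=\sum_{i=1}^{2L}\lambda_i\ell_i(\mathbf w)\ \text{ for all }\mathbf w,\qquad b_j(\mathbf x)=\sum_{i=1}^{2L}\lambda_i\beta_i(\mathbf x)^m.$$

Choose rational $\omega_i$ with $\lambda_i^{1/m}\le\omega_i\le2\lambda_i^{1/m}$. Every realizable $(\tilde{\mathbf x},\tilde{\mathbf y})$ satisfies
$$\tilde y_j^{\,m}\le b_j(\tilde{\mathbf x})\le\sum_i\lambda_i\beta_i(\tilde{\mathbf x})^m\le\Big(\sum_i\omega_i\beta_i(\tilde{\mathbf x})\Big)^m.$$
Hence $\tilde y_j\le\sum_i\omega_i\beta_i(\tilde{\mathbf x})$ is a valid linear inequality. If $(\mathbf x,\mathbf y)$ violates it, return it.

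Otherwise, note that each of the $2L$ terms $\omega_i\beta_i(\mathbf x)$ is at most $2b_j(\mathbf x)^{1/m}$. So $y_j\le4L\,b_j(\mathbf x)^{1/m}$, and we return $\mathbf w_j$. ∎

### B. The Algorithm and Its Analysis

We use the central-cut ellipsoid method in the following form [19, Theorem 3.2.1 and its proof]. Let $\mathcal Z\subset\mathbb R^n$ be a closed convex set of volume at least $\eta$, contained in a known ball of radius $R$. Suppose a polynomial time routine, given a rational $\mathbf z$, either accepts $\mathbf z$ or returns a rational $\mathbf a\ne\mathbf0$ with $\mathbf a^T(\tilde{\mathbf z}-\mathbf z)\le0$ for all $\tilde{\mathbf z}\in\mathcal Z$. Then the method reaches an accepted point in time polynomial in $n$, $\ln R$, $\ln(1/\eta)$ and the length of the routine's data.

> **A Cutting Plane Algorithm for Harmonic Mean Maximization**
>
> **Step 1.** Set $t=\sum_k\gamma_k^{-2}$.
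>
> **Step 2.** Run the ellipsoid method from a ball containing $\mathcal B$, for the number of iterations prescribed by $\eta=(y_0/K)^{K^2}$. At each query $(\mathbf x,\mathbf y)$:
>
> - If the query is outside $\mathcal B$, cut with a violated bound.
> - Otherwise, if $\Psi(\mathbf x,\mathbf y)>t$, cut with $\nabla\Psi(\mathbf x,\mathbf y)$.
> - Otherwise apply Lemma 4.2 for every $j$. If it returns an inequality, cut with it.
> - If no cut was found, output $\hat{\mathbf v}_j=\mathbf w_j/(2L)$ for all $j$, and stop.
>
> **Step 3.** Double $t$ and return to Step 2.

*Proof of Theorem 4.1:* Once $t\ge4\cdot16^mF^*$, all cuts are valid for the box $\mathcal Z$ of Lemma 4.1, so Step 2 stops with an output. The initial $t$ is at most $\sum_k1/g_k\le F^*$. Hence the algorithm stops with $t\le8\cdot16^mF^*$.

Matched beamforming and the bound $1/\ln(1+x)\le1+1/x$ give $F^*\le K+\Lambda\sum_k1/g_k$. The number of doublings, and therefore the running time, is polynomial.

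Let $(\mathbf x,\mathbf y)$ be the accepted point. By (7) and Lemma 4.2,
$$\|\hat{\mathbf v}_j\|\le1,\qquad|\mathbf h_{jk}^\dagger\hat{\mathbf v}_j|^2\le x_{jk}^{2m}\ \ (k\ne j),\qquad S_j(\hat{\mathbf v})\ge\frac{\gamma_j^2y_j^{2m}}{(4L)^{2m+2}}. \tag{8}$$
Write $s_k=\mathrm{SINR}_k(\hat{\mathbf v})$. Since $y_k\ge y_0$ and $\Psi(\mathbf x,\mathbf y)\le t$,
$$\sum_k\frac1{s_k}\le\frac{(4L)^{2m+2}}{y_0}\,\Psi(\mathbf x,\mathbf y)\le16\rho_mF^*. \tag{9}$$

It remains to pass from SINRs to rates. From (8) and $I_k\le\Lambda$ we get $s_k\ge g_k/M$, where
$$M=(4L)^{2m+2}\Lambda y_0^{-2m}\le(128L)^{2m+2}\Lambda^2\le\rho_m^{4m}.$$
Since $\log_2\rho_m\ge8m+8$, we have $1+\log_2M\le(\log_2\rho_m)^2\le\rho_m$.

If $s_k\le1$, then $1/r_k\le2/s_k$. If $s_k>1$, then $r_k>\ln2$, and
$$\ln(1+g_k)\le\ln M+r_k\le(1+\log_2M)\,r_k\le\rho_mr_k.$$
In both cases,
$$\frac1{r_k}\le\frac2{s_k}+\frac{\rho_m}{\ln(1+g_k)}.$$
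No feasible rate of user $k$ exceeds $\ln(1+g_k)$, so $\sum_k1/\ln(1+g_k)\le F^*$. Summing over $k$ and using (9) gives $F(\hat{\mathbf v})\le33\rho_mF^*$. ∎

## V. CONCLUSION

The harmonic mean and proportional fairness utilities are both NP-hard to maximize with two antennas, but they differ sharply in approximability. For fixed $L\ge2$ and large fixed $\Lambda$, their thresholds are $\exp(\Theta(\sqrt{\ln\Lambda}))$ and $\Lambda^{\Theta(1)}$, unless P = NP. Without a bound on $\Lambda$, max-min beamforming already attains the optimal exponent of $K$ for the harmonic mean.

These are worst-case statements, and the algorithm has not been tuned for practical use. We have not determined the constant in the exponent of Theorem 3.1. Nor do we know whether $\ln^3K$ in Theorem 3.2 can be lowered to $\ln^2K$.

## APPENDIX A: PROOF OF LEMMA 3.2

By adding unused variables, assume that $n$ is a large power of two. Assume also that the formula has at least one clause and that each clause has three variables. Let $z$ be the power of two with $\nu n\le z<2\nu n$, and put
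$$b=z^\nu,\qquad Q=z^{\nu+1},\qquad N=Q^\nu.$$
Let $\mathbb F$ be the field with $Q$ elements. An irreducible polynomial $E\in\mathbb F[Y]$ of degree $n$ can be found deterministically in polynomial time [21].

Identify $w\in\mathbb F_2^n$ with the polynomial $w(Y)=\sum_iw_iY^{i-1}$. For $y\in\mathbb F$, define
$$\ell_y(w)=\big((w^{b^i}\bmod E)(y)\big)_{0\le i<\nu}\in\mathbb F^\nu.$$
For a clause $c$, let $\ell_c(w)\in\mathbb F_2^3$ be the restriction of $w$ to the variables of $c$. We call the maps $\ell_y$ and $\ell_c$ *probes*. All probes are additive, because $b$ is a power of two.

The first claim and its proof are from [13].

**Claim 1.** *If $X\subseteq\mathbb F^\nu$ and $|X|<b^\nu$, then fewer than $b^\nu$ vectors $w$ satisfy $\ell_y(w)\in X$ for all $y\in\mathbb F$.*

By counting coefficients, some nonzero $p\in\mathbb F[Z_0,\dots,Z_{\nu-1}]$ with individual degrees less than $b$ vanishes on $X$. For a vector $w$ as in the claim, substitute $Z_i=w^{b^i}\bmod E$. The result is a polynomial in $Y$ of degree less than $\nu bn\le Q$ that vanishes on $\mathbb F$, so it is zero. Hence $w$ is a root, in the field $\mathbb F[Y]/(E)$, of $p(Z,Z^b,\dots,Z^{b^{\nu-1}})$. This polynomial is nonzero and has degree less than $b^\nu$, which proves Claim 1.

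The circuit has $N$ inputs $x_\xi$, indexed by $\xi\in\mathbb F^\nu$. Let $X$ denote the set of indices of the true inputs. Halve $[n]=\{1,\dots,n\}$ repeatedly to obtain $2n-1$ intervals, and write $J',J''$ for the halves of $J$. For the analysis, define sets $U_J,W_J\subseteq\mathbb F_2^n$ as follows:

- If $|J|=1$, then $U_J$ consists of the two vectors supported in $J$.
- If $|J|>1$, then $U_J=W_{J'}+W_{J''}$.
- In both cases, $W_J=\{u\in U_J:\ell_y(u)\in X\text{ for all }y\in\mathbb F\}$.

Let $\mathbb E$ be a field of characteristic two with $n^2b^{4\nu}<|\mathbb E|\le2n^2b^{4\nu}$. For $\theta\in\mathbb E$, put $f_\theta(u)=\sum_iu_i\theta^{i-1}$. This map is also additive.

We create gates $\alpha$ and $\beta$ for all $\theta,a\in\mathbb E$, every interval $J$, every probe $\ell$, and every $\xi$ in the codomain of $\ell$. If $|J|=1$, then $\alpha(\theta,J,a,\ell,\xi)$ is a constant, which is true exactly when some $u\in U_J$ has $f_\theta(u)=a$ and $\ell(u)=\xi$. If $|J|>1$, then
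$$\alpha(\theta,J,a,\ell,\xi)=\bigvee_{a',\xi'}\big[\beta(\theta,J',a',\ell,\xi')\wedge\beta(\theta,J'',a-a',\ell,\xi-\xi')\big].$$
For every $J$,
$$\beta(\theta,J,a,\ell,\xi)=\alpha(\theta,J,a,\ell,\xi)\wedge\bigwedge_{y\in\mathbb F}\ \bigvee_{\zeta\in\mathbb F^\nu}\big[\alpha(\theta,J,a,\ell_y,\zeta)\wedge x_\zeta\big].$$

**Claim 2.** *If some $u\in U_J$ has $f_\theta(u)=a$ and $\ell(u)=\xi$, then $\alpha(\theta,J,a,\ell,\xi)$ is true. The same holds with $W_J$ and $\beta$ in place of $U_J$ and $\alpha$. If $f_\theta$ is injective on every set $U_J$, both converses hold.*

We use induction on $|J|$. The statements for $\alpha$ hold by definition when $|J|=1$. Otherwise they follow by additivity from the statements for $\beta$ on the two halves. The forward statement for $\beta$ follows by taking $\zeta=\ell_y(u)$.

For its converse, suppose that $\beta$ is true. The first factor supplies $u\in U_J$ with $f_\theta(u)=a$ and $\ell(u)=\xi$. For each $y$, the second factor supplies $u_y\in U_J$ with $f_\theta(u_y)=a$ and $\ell_y(u_y)\in X$. Injectivity gives $u_y=u$ for all $y$, so $u\in W_J$. This proves Claim 2.

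Let $\mathcal C_1$ have the single output
$$\Big[\bigwedge_{\theta}\ \bigvee_{a}\ \bigwedge_{c}\ \bigvee_{\xi\text{ satisfying }c}\beta(\theta,[n],a,\ell_c,\xi)\Big]\ \vee\ \bigwedge_{\zeta\in\mathbb F^\nu}x_\zeta.$$
This output is false for $X=\emptyset$ and true for $X=\mathbb F^\nu$, so the constants can be eliminated. Delete the gates that do not feed the output, and replace large gates by balanced binary trees. The resulting circuit has size $S=z^{O(1)}$ and depth $O(\ln^2n)$.

**Claim 3.** *If the formula is satisfiable, then $\mu(\mathcal C_1)\le z^{\nu+2}$. Otherwise $\mu(\mathcal C_1)\ge z^{\nu^2}$.*

Suppose that $w$ satisfies the formula. Let $w_J$ agree with $w$ on $J$ and vanish elsewhere, and let $X$ consist of all the values $\ell_y(w_J)$. Then $|X|\le2nQ\le z^{\nu+2}$. By induction, $w_J\in W_J$ for every $J$. Claim 2, with $a=f_\theta(w)$, shows that the output is true.

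Conversely, suppose that $X$ satisfies $\mathcal C_1$ and $|X|<b^\nu=z^{\nu^2}$. Then $|X|<N$, so the bracketed part of the output is true. Claim 1 gives $|W_J|<b^\nu$, and hence $|U_J|\le b^{2\nu}$, for every $J$.

Two distinct vectors have the same image under $f_\theta$ for at most $n-1$ values of $\theta$. Thus at most $(2n-1)(n-1)b^{4\nu}/2<|\mathbb E|$ values of $\theta$ fail to be injective on some $U_J$. Choose any other $\theta$. By Claim 2, there is an $a$ such that every clause is satisfied by some vector of $W_{[n]}$ with image $a$. By injectivity these vectors coincide, so the formula is satisfiable. This proves Claim 3.

Finally, obtain $\mathcal C_{k+1}$ from $\mathcal C_1$ by replacing each input with a separate copy of $\mathcal C_k$. The copies have disjoint inputs, so $\mu(\mathcal C_k)=\mu(\mathcal C_1)^k$. The circuit $\mathcal C_k$ has at most $S(1+N+\dots+N^{k-1})\le SN^k$ nodes.

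Choose a constant $k$, depending only on $\nu$, with $S\le z^{k(\nu+1)}$. Put $s=z^{k(\nu+1)^2}$. Then $\mathcal C_k$ has at most $s$ nodes and depth $O(\ln^2s)$. The two bounds of Claim 3 become
$$\mu(\mathcal C_k)\le z^{k(\nu+2)}\le s^{2/\nu}\qquad\text{and}\qquad\mu(\mathcal C_k)\ge z^{k\nu^2}\ge s^{1-2/\nu},$$
respectively. ∎

## REFERENCES

[1] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[2] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.

[3] A. Wiesel, Y. C. Eldar, and S. Shamai, "Linear precoding via conic optimization for fixed MIMO receivers," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[4] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "Linear transceiver design for a MIMO interfering broadcast channel achieving max-min fairness," arXiv:1208.6357.

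[5] W.-C. Li, T.-H. Chang, and C.-Y. Chi, "Multicell coordinated beamforming with rate outage constraint, Part I: Complexity analysis," arXiv:1405.2982.

[6] M. Hong and Z.-Q. Luo, "Signal processing and optimal resource allocation for the interference channel," arXiv:1206.5144.

[7] Y.-F. Liu, T.-H. Chang, M. Hong, Z. Wu, A. M.-C. So, E. A. Jorswieck, and W. Yu, "A survey of recent advances in optimization methods for wireless communications," arXiv:2401.12025.

[8] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[9] L. Liu, R. Zhang, and K.-C. Chua, "Achieving global optimality for weighted sum-rate maximization in the K-user Gaussian interference channel with multiple antennas," arXiv:1202.2231.

[10] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi, "Minimum propositional proof length is NP-hard to linearly approximate," *J. Symbolic Logic*, vol. 66, 2001.

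[11] I. Dinur and S. Safra, "On the hardness of approximating label-cover," *Inf. Process. Lett.*, vol. 89, 2004.

[12] E. Chlamtáč, Y. Makarychev, and A. Vakilian, "Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment," arXiv:2302.00213.

[13] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

[14] C. Umans, "Hardness of approximating $\Sigma_2^p$ minimization problems," in *Proc. FOCS*, 1999.

[15] D. Marx, "Completely inapproximable monotone and antimonotone parameterized problems," arXiv:1711.03886.

[16] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, vol. 45, 1998.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[18] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. ICALP*, 1999.

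[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

[21] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, vol. 54, 1990.
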